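# The Worst-Case Size of the Autocorrelation-Robust t-Test in an Explosive Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blumensaat (2026) proposes a t-statistic for an explosive autoregressive root that is asymptotically standard normal under each fixed Gaussian ARMA law of the innovations. We ask how far this can be made uniform, for two-sided tests with zero initial value and mean-zero innovations. First, the worst-case asymptotic size exceeds every nominal level, already over ARMA(1,1) laws. Second, at a critical value $c>1$ it is at most $\frac2\pi\arcsin e^{-(c^2-1)/2}$ over all stationary Gaussian laws. Third, we find the sharp distortion at small levels. Over ARMA laws of unrestricted order, and over all stationary Gaussian laws, the ratio of size to level tends to a constant $K$ as the level tends to zero. The constant has a variational formula and lies between $1.63$ and $1.77$. Over stationary mixing stochastic volatility laws, the size tends to one at every critical value.

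## 1 Introduction

We study the largest null rejection probability of the autocorrelation-robust test of Blumensaat (2026, Theorem 3.1). We construct Gaussian ARMA innovations under which the test over-rejects. We then show that, at small levels, no stationary Gaussian process does asymptotically worse. We also give explicit critical values that are valid without any restriction on the spectrum.

White (1958) and Anderson (1959) derived the limit theory of least squares in an explosive autoregression with independent Gaussian innovations. Dehay (2015) treats periodic models with strongly mixing innovations. Blumensaat (2026) allows general serial correlation and, for Gaussian ARMA innovations, corrects Anderson's t-statistic by a geometrically weighted sum of residual autocovariances. These results keep the innovation law fixed. Magdalinos and Petrova (2024) let it drift with the sample size, within a class of short-memory linear processes.

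For autocorrelation-robust tests, a fixed law can be a poor guide to size. Preinerstorfer and Pötscher (2016) show that standard robust tests for a mean have size one at every critical value, even over Gaussian AR(1) errors. Pötscher and Preinerstorfer (2018, 2019) give conditions under which size can be controlled when the regressors are nonstochastic. Their theory does not cover a lagged dependent variable. To our knowledge, no bound on the worst-case size of the explosive test was known in either direction.

Our problem reduces to maximizing the tail of a ratio of Gaussian quadratic forms over all Toeplitz covariance matrices. Its closest relative is the theorem of Bakirov and Székely (2006) on Student's statistic with diagonal covariance matrices, and we start from the same type of integral formula. There, independent observations with equal variances are least favourable at small levels. Here they are not, and the excess is governed by the strong Szegő theorem.

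Section 2 gives the reduction and the size theorem. Section 3 provides valid tests, characterizes when the normal approximation holds, and shows that Gaussianity cannot be dropped. Proofs are in the appendix.

## 2 Results

### 2.1 Definitions

The model is
$$x_t=\rho x_{t-1}+\epsilon_t,\qquad x_0=0,\qquad t=1,\dots,T.$$
The root lies in a fixed nonempty compact set $\mathcal R\subset\{|\rho|>1\}$, which may be a single point. Put $\beta=1/\rho$ and
$$A_T=\sum_{t=1}^T\epsilon_tx_{t-1},\qquad B_T=\sum_{t=1}^Tx_{t-1}^2.$$
The least-squares estimator is $\hat\rho=\rho+A_T/B_T$, with residuals $\hat\epsilon_t=x_t-\hat\rho x_{t-1}$. Fix integers $L_T\to\infty$ with $L_T/T\to0$, and let
$$\hat\gamma_j=\frac1{T-j}\sum_{t=j+1}^T\hat\epsilon_t\hat\epsilon_{t-j},\qquad \hat\Gamma=\hat\gamma_0+2\sum_{j=1}^{L_T}\hat\gamma_j\hat\rho^{-j},\qquad \tau_T=\frac{A_T}{\sqrt{\hat\Gamma B_T}}.$$
This is Blumensaat's statistic. His theorem prints the factor $\hat\Gamma^{-1}$, where its proof requires $\hat\Gamma^{-1/2}$. We set $\tau_T=0$ if $\hat\Gamma$ is undefined or not positive. The test that rejects when $|\tau_T|>c$ has nominal level $\alpha(c)=2\{1-\Phi(c)\}$.

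**Assumption 1.** *The innovations are stationary and Gaussian, with mean zero, autocovariances $\gamma_j$ and $\gamma_0>0$.*

**Assumption 2.** *In addition, they form a causal and invertible ARMA process of some finite order.*

Let $\mathcal G$ and $\mathcal A$ be the corresponding classes of laws, and define
$$\underline S(c)=\liminf_{T\to\infty}\inf_{\rho\in\mathcal R}\sup_{\mathcal A}\mathbb P(|\tau_T|>c),\qquad \overline S(c)=\limsup_{T\to\infty}\sup_{\rho\in\mathcal R}\sup_{\mathcal G}\mathbb P(|\tau_T|>c).$$
Lower bounds on $\underline S$ thus hold at every root, within the class for which the test was designed. Upper bounds on $\overline S$ also cover long memory and singular spectra.

### 2.2 Reduction to a Stationary Ratio

For a process $X$ with law in $\mathcal G$, let
$$Q_n=\frac{|X_n|}{(n^{-1}\sum_{t=1}^nX_t^2)^{1/2}},\qquad s_n(c)=\sup_{\mathcal G}\mathbb P(Q_n>c).$$

**Lemma 2.1.** *Let $X_t=\sum_{j\ge0}\beta^j\epsilon_{t-j}$. Along every sequence of roots in $\mathcal R$ and laws in $\mathcal G$, we have $|\tau_T|-Q_T\to0$ in probability. Moreover, for $0<c'<c<c''$,*
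$$\liminf_n s_n(c'')\le\underline S(c)\le\overline S(c)\le\limsup_n s_n(c').\tag{2.1}$$

### 2.3 The Tail of the Ratio

Let $\mathcal F$ consist of the even, nonnegative, compactly supported Lipschitz functions on $\mathbb R$, other than zero. With $\hat\varphi(t)=(2\pi)^{-1}\int\varphi(\omega)e^{-it\omega}d\omega$, define
$$J(\varphi)=\frac{\int\varphi}{\int(1-e^{-\varphi})},\qquad \mathcal E(\varphi)=\int_0^\infty t|\hat\varphi(t)|^2dt,\qquad K=\sup_{\varphi\in\mathcal F}J(\varphi)e^{-\mathcal E(\varphi)/2}.$$

**Lemma 2.2.** *Every $\varphi\in\mathcal F$ satisfies $J(\varphi)\le1+\frac83\sqrt{\mathcal E(\varphi)}$. Furthermore, $1.63<K<1.77$.*

**Theorem 2.1.** *(i) For $1\le c^2<n$,*
$$s_n(c)\le\frac2\pi\arcsin\min\Big\{1,\sqrt e\,(1-c^2/n)^{(n-1)/2}\Big\}.$$
*(ii) If $c\to\infty$ and $n/c^4\to\infty$, then $s_n(c)/\alpha(c)\to K$.*

**Remark 2.1.** The examples for (ii) have spectral density proportional to $e^{\varphi}-1$, compressed into a band of width of order $c^2/n$. The factor $J$ is the gain from concentrating the spectrum. The factor $e^{-\mathcal E/2}$ is its cost, and comes from the constant term in Szegő's expansion of a Toeplitz determinant.

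### 2.4 The Size of the Test

We can now state the main result.

**Theorem 2.2.**

*(i) For every $c>0$, $\underline S(c)>\alpha(c)$. This remains true if $\mathcal A$ is restricted to ARMA(1,1) laws.*

*(ii) For every $c>1$, $\overline S(c)\le\frac2\pi\arcsin e^{-(c^2-1)/2}$.*

*(iii) The lower and upper sizes agree to first order at small levels:*
$$\lim_{c\to\infty}\frac{\underline S(c)}{\alpha(c)}=\lim_{c\to\infty}\frac{\overline S(c)}{\alpha(c)}=K.$$

**Remark 2.2.** The unfavourable laws depend on $T$, so there is no conflict with the pointwise limit. The theorem holds for every admissible $L_T$. No choice of such a bandwidth removes the distortion.

**Example 2.1.** Let $X_t=\xi_1\cos(\pi t/2n)+\xi_2\sin(\pi t/2n)$, with $\xi_1,\xi_2$ independent standard normal. This is a multiple of $\cos(\pi t/2n+U)$ with a uniform phase $U$. Hence $Q_n^2\to(1-\cos2U)/(1-\frac2\pi\sin2U)$, and (2.1) gives
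$$\underline S(c)\ge\frac1\pi\arccos\frac{c^2-1}{\sqrt{1+4c^4/\pi^2}}$$
whenever the fraction is below one. Together with Theorem 2.2(ii), this places the worst-case size of the nominal 10% test between 17.2% and 28.1%.

## 3 Implications

### 3.1 When the Normal Approximation Holds

Let $V_T=T^{-2}\sum_{s,t=1}^T\gamma_{s-t}^2/\gamma_0^2$.

**Proposition 3.1.** *Along a sequence of roots in $\mathcal R$ and laws in $\mathcal G$, $|\tau_T|\overset D\to|N(0,1)|$ if and only if $V_T\to0$. For a fixed law in $\mathcal G$, this holds if and only if the spectral measure has no atoms.*

### 3.2 Uniformly Valid Tests

For a target level $\alpha_0\in(0,1)$, Theorem 2.2(ii) shows that the critical value
$$c^*=\{1-2\log\sin(\pi\alpha_0/2)\}^{1/2}$$
is asymptotically valid uniformly over $\mathcal R\times\mathcal G$. Rounded up, it is $2.18$, $2.47$ and $3.06$ at the 10%, 5% and 1% levels.

The larger value is needed only when the spectrum is concentrated. This can be detected by a version of Fisher's (1929) statistic,
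$$F_T=\hat\gamma_0^{-1}\sup_\omega\Big|T^{-1}\sum_{t=1}^T\hat\epsilon_te^{it\omega}\Big|^2.$$
We use it to switch between critical values, in the manner of Andrews and Cheng (2012).

**Corollary 3.1.** *Compare $|\tau_T|$ with the normal critical value if $F_T\le T^{-1/4}$, and with $c^*$ otherwise. The supremum of the null rejection probability over $\mathcal R\times\mathcal G$ tends to $\alpha_0$. Under each fixed law in $\mathcal A$, the normal value is used with probability tending to one.*

### 3.3 Stochastic Volatility

Blumensaat's consistency and mixing results also cover stochastic volatility. Size control by a fixed critical value does not extend that far.

**Proposition 3.2.** *Fix $|\rho|>1$ and $c>0$. Consider all innovations $\epsilon_t=\sigma_t\zeta_t$, where $\zeta$ is iid standard normal and $\sigma$ is an independent, stationary, irreducible and aperiodic Markov chain on finitely many positive values. The supremum of $\mathbb P(|\tau_T|>c)$ over these laws tends to one.*

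## 4 Conclusion

The robust t-test for an explosive root is not uniformly valid over Gaussian ARMA innovations at any level. At small levels it over-rejects in the worst case by the factor $K$, and allowing all stationary Gaussian innovations does not increase that factor. We have not found $K$ in closed form, and at a fixed level we have only bracketed the size.

## Appendix A: Proofs

### A.1 Preliminary Results

For a function on the circle, write $\langle\chi\rangle=(2\pi)^{-1}\int_{-\pi}^\pi\chi$, $\chi_k=\langle\chi e^{-ik\omega}\rangle$ and $\mathcal E_\circ(\chi)=\sum_{k\ge1}k|\chi_k|^2$. The Toeplitz matrices of a symbol $w$ are $(w_{j-k})$. Throughout, $z=e^{i\omega}$.

Let $C_n$ be a real positive definite Toeplitz matrix, with leading blocks $C_m$, determinants $D_m$ and $D_0=1$. We use three classical facts (Simon, 2005, Chapters 1, 2 and 6).

**(T1)** The ratio $D_m/D_{m-1}$ equals $1/(C_m^{-1})_{11}=1/(C_m^{-1})_{mm}$. It is the minimum of $v^\top C_mv$ over vectors with first entry one, and so is nonincreasing in $m$.

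**(T2)** Let $a(z)=\sum_{j=0}^{n-1}a_jz^j$ have coefficient vector $C_n^{-1}e_1/\sqrt{(C_n^{-1})_{11}}$. Then $a$ has no zeros in the closed unit disc. The symbol $|a|^{-2}$ has $n$th Toeplitz matrix $C_n$, and its ratios $D_m/D_{m-1}$ are constant for $m\ge n$. For $v=(1,z,\dots,z^{n-1})^\top$, the Christoffel–Darboux formula reads
$$v^*C_n^{-1}v=n|a|^2-2\operatorname{Re}(za'\bar a).$$

**(T3)** For a symbol $e^\chi$ with $\chi$ real, even and Lipschitz, Szegő's theorems give
$$\log(D_m/D_{m-1})\downarrow\chi_0,\qquad \log D_m-m\chi_0\uparrow\mathcal E_\circ(\chi).$$

By Plancherel's theorem,
$$\mathcal E(\varphi)=\frac1{8\pi^2}\iint_{\mathbb R^2}\frac{\{\varphi(x)-\varphi(y)\}^2}{(x-y)^2},\qquad \mathcal E_\circ(\chi)=\frac1{8\pi^2}\iint_{[-\pi,\pi]^2}\frac{\{\chi(x)-\chi(y)\}^2}{4\sin^2\{(x-y)/2\}}.$$
Thus $\mathcal E$ is invariant under dilation. Composition with an $L$-Lipschitz function multiplies either energy by at most $L^2$. Symmetric decreasing rearrangement on the circle increases neither $\mathcal E_\circ$ nor the Lipschitz constant (Baernstein and Taylor, 1976).

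The second kernel equals $\sum_k(x-y+2\pi k)^{-2}$. For $\psi\in\mathcal F$ supported in $[-\pi/2,\pi/2]$, expanding the squares therefore gives
$$0\le\mathcal E(\psi)-\mathcal E_\circ(\psi)=\frac1{4\pi^2}\sum_{k\ne0}\iint\frac{\psi(x)\psi(y)}{(x-y+2\pi k)^2}\le\frac{\langle\psi\rangle^2}4.\tag{A.1}$$

Finally, let $W$ be a nonnegative quadratic form in centered Gaussian variables, with $\mathbb EW=1$. Diagonalizing it shows that
$$\mathbb P(W\le\delta)\le\sqrt e\,\mathbb Ee^{-W/(2\delta)}\le\sqrt e\,(1+1/\delta)^{-1/2}\le\sqrt{e\delta}.\tag{A.2}$$

The next lemma applies the moment argument of Anderson (1959) and Blumensaat (2026) to arrays. Put $y_t=\sum_{i=1}^t\beta^{t-i}\epsilon_i$ and $z_t=\beta^{t-2}x_{t-1}=\sum_{i=1}^{t-1}\beta^{i-1}\epsilon_i$.

**Lemma A.1.** *For each $T$, let $\rho\in\mathcal R$ and let $(\epsilon_t)_{t\le T}$ be centered and jointly Gaussian, with variances at most one. If $\liminf\operatorname{var}(z_T)>0$, then*
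$$|A_T|/\sqrt{B_T}=\sqrt{1-\beta^2}\,|y_T|+o_{\mathbb P}(1),$$
$$\hat\Gamma=\frac1T\sum_{s,t=1}^T\beta^{|s-t|}\epsilon_s\epsilon_t+o_{\mathbb P}(1)=\frac{1-\beta^2}T\sum_{t=1}^Ty_t^2+o_{\mathbb P}(1).$$

**Proof.** Minkowski's inequality gives $\|y_t\|_2,\|z_t\|_2\le C$ and $\|z_T-z_t\|_2\le C|\beta|^t$, where $C$ depends only on $\mathcal R$. By Cauchy–Schwarz, with remainders in $L^1$,
$$\beta^{T-2}A_T=\sum_t\beta^{T-t}\epsilon_tz_t=y_Tz_T+O(T|\beta|^T),$$
$$\beta^{2(T-2)}B_T=\sum_t\beta^{2(T-t)}z_t^2=\frac{z_T^2}{1-\beta^2}+O(|\beta|^T).$$
Since $1/z_T=O_{\mathbb P}(1)$, the first claim follows. We also obtain $\hat\rho-\rho=o_{\mathbb P}(1)$ and
$$\sum_t(\hat\epsilon_t-\epsilon_t)^2=A_T^2/B_T=O_{\mathbb P}(1).\tag{A.3}$$

Let $\tilde\gamma_j=T^{-1}\sum_{t>j}\epsilon_t\epsilon_{t-j}$, so that $|\tilde\gamma_j|\le\tilde\gamma_0=O_{\mathbb P}(1)$. By (A.3), Cauchy–Schwarz and $L_T/T\to0$, we have $\max_{j\le L_T}|\hat\gamma_j-\tilde\gamma_j|=o_{\mathbb P}(1)$. Moreover, $\sum_{j\ge1}|\hat\rho^{-j}-\beta^j|=o_{\mathbb P}(1)$ and $\sum_{j>L_T}|\beta|^j\to0$. Hence $\hat\Gamma=\sum_{|j|<T}\beta^{|j|}\tilde\gamma_{|j|}+o_{\mathbb P}(1)$, which is the first expression for $\hat\Gamma$. The second follows from the identity
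$$\sum_{s,t}\beta^{|s-t|}\epsilon_s\epsilon_t=(1-\beta^2)\sum_ty_t^2+\beta^2y_T^2.\qquad\blacksquare$$

### A.2 Proofs of Section 2

#### A.2.1 Proof of Lemma 2.1

By scale invariance, take $\gamma_0=1$. The spectral representation gives $\operatorname{var}(z_T)\ge(1-|\beta|^{T-1})^2/4$ and $1/4\le\operatorname{var}(X_0)\le(1-|\beta|)^{-2}$. Lemma A.1 applies, and we may replace $y_t$ by $X_t=y_t+\beta^tX_0$ in its conclusions. By (A.2), $T^{-1}\sum X_t^2$ is bounded away from zero in probability. This proves the convergence, and with it the upper bound in (2.1).

The event $\{X_n^2>c^2n^{-1}\sum X_t^2\}$ is open. Adding vanishing white noise therefore shows that nonsingular covariance matrices suffice in the definition of $s_n(c)$. By (T2), each such matrix belongs to a causal autoregression $X$ of order at most $n-1$. Then $\epsilon_t=X_t-\beta X_{t-1}$ has its law in $\mathcal A$, which proves the lower bound. $\blacksquare$

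#### A.2.2 Proof of Lemma 2.2

Put $m=\int\varphi^2/\int\varphi$. Apply Jensen's inequality to the convex function $(1-e^{-x})/x=\int_0^1e^{-sx}ds$, under the density $\varphi/\int\varphi$. This gives
$$J\le m/(1-e^{-m})\le1+m.$$

We bound $m$ by Fourier splitting, as in Nash (1958). For every $\omega\ge0$,
$$\int_0^{4/3}(1-t)\cos\omega t\,dt\le\frac49=\int_0^{4/3}(1-t)\,dt.$$
For $\omega\le3\pi/2$, this holds because $\int_0^{4/3}(1-t)t^2dt=0$ and $(1-\cos\omega t)/t^2$ is nonincreasing on the interval. For larger $\omega$, the left side is at most $1/(3\omega)+2/\omega^2<4/9$.

Now $|\hat\varphi(t)/\hat\varphi(0)|^2$ is a nonnegative characteristic function, and hence a mixture of cosines. For every $b>0$ it follows that
$$\int_0^\infty|\hat\varphi|^2\le\int_0^{4b/3}(1-t/b)|\hat\varphi|^2dt+\frac{\mathcal E}b\le\frac{4b}9\hat\varphi(0)^2+\frac{\mathcal E}b.$$
By Plancherel, $m=2\int_0^\infty|\hat\varphi|^2/\hat\varphi(0)$. Optimizing over $b$ gives $m\le\frac83\sqrt{\mathcal E}$, and the first claim follows.

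We also get $K\le\sup_mF(m)$, where $F(m)=me^{-9m^2/128}/(1-e^{-m})$. Laplace transforms are log-convex, so $(\log F)''\le-9/64$. At $m=2.3$ we have $F<1.763$ and $|(\log F)'|<0.001$. Hence $K<1.77$.

For the lower bound, take $\varphi=\frac52(1-\omega^2)_+$. Then $\int\varphi=10/3$ and $\hat\varphi(t)=5(\sin t-t\cos t)/(\pi t^3)$, so $\mathcal E=25/(4\pi^2)$. Also
$$\int(1-e^{-\varphi})=2-2e^{-5/2}\sum_{k\ge0}\frac{(5/2)^k}{k!(2k+1)}<1.488,$$
since the first nine terms of the series sum to more than $3.12$. Thus $Je^{-\mathcal E/2}>2.24\times0.728>1.63$. $\blacksquare$

#### A.2.3 Proof of Theorem 2.1(i)

Let $\Sigma$ be the covariance matrix of $(X_1,\dots,X_n)$, which we may take to be nonsingular. Put $u=c^2/n$ and $C_n=I+\lambda\Sigma$ for $\lambda>0$. Define
$$G(\lambda)=\log D_n,\qquad q(\lambda)=1-\frac{D_{n-1}}{D_n}=\sum_ip_i\frac{\lambda\nu_i}{1+\lambda\nu_i}.$$
Here the $\nu_i$ are the eigenvalues of $\Sigma$, and the $p_i$ are the squared last entries of its unit eigenvectors. The function $q$ increases from zero to one. Let $\lambda_0$ solve $q(\lambda_0)=u$.

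The matrix $M=\Sigma^{1/2}(I-e_ne_n^\top/u)\Sigma^{1/2}$ has one negative and $n-1$ positive eigenvalues. By the matrix determinant lemma,
$$\det(I+\lambda M)=D_n(1-q/u)=(1-\lambda/\lambda_0)\prod_{i=1}^{n-1}(1+\mu_i\lambda/\lambda_0)\tag{A.4}$$
for some $\mu_i>0$. Thus $\mathbb P(Q_n>c)=\mathbb P(\xi_0^2>\sum\mu_i\xi_i^2)$, with $\xi_i$ independent standard normal. Craig's (1991) formula can be written
$$\mathbb P(\xi_0^2>v)=\frac1\pi\int_1^\infty\frac{e^{-vs/2}}{s\sqrt{s-1}}\,ds.$$
Taking expectations and using (A.4), we obtain
$$\mathbb P(Q_n>c)=\frac1\pi\int_1^\infty\frac{\prod_i(1+s\mu_i)^{-1/2}}{s\sqrt{s-1}}\,ds=\frac c\pi\int_{\lambda_0}^\infty\frac{e^{-G/2}}{\sqrt{nq-c^2}}\,\frac{d\lambda}\lambda.\tag{A.5}$$

Let $\Pi=\prod(1+\mu_i)$. For $s\ge1$ we have $\prod(1+s\mu_i)\ge1+s(\Pi-1)$. Therefore
$$\mathbb P(Q_n>c)\le\mathbb P\{\xi_0^2>(\Pi-1)\xi_1^2\}=\tfrac2\pi\arcsin\Pi^{-1/2}.$$

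It remains to bound $\Pi$ from below. Normalize so that $\operatorname{var}(X_t)=\sum p_i\nu_i=1$. Cauchy–Schwarz then gives $q^2\le\lambda^2q'$. Differentiating (A.4) at $\lambda_0$, we find
$$\Pi=D_n\lambda_0q'(\lambda_0)/u\ge D_nu/\lambda_0.$$
We now use the monotonicity in (T1), as González and Rojas (2019) do for a different tail bound. For $1\le m\le n$,
$$D_n\ge D_m(1-u)^{m-n}\ge m\lambda_0(1-u)^{m-n}.$$
Take $m=\lfloor1/u\rfloor$. The function $mu(1-u)^{m-1}$ increases in $u$ on $[1/(m+1),1/m]$, so it is at least $\{m/(m+1)\}^m\ge1/e$. Hence $\Pi\ge e^{-1}(1-u)^{1-n}$. $\blacksquare$

#### A.2.4 Proof of Theorem 2.1(ii)

Keep the notation above, without normalizing the variance, and put
$$g=-n\log(1-q),\qquad \Delta=G-g,\qquad h=\lambda g',\qquad H=\lambda G'.$$
By (T1), $\Delta\ge0$. The following lemma connects an arbitrary Toeplitz matrix with the variational problem. The difficulty is that the natural candidate $-\log|a|^2$ need not be nonnegative.

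**Lemma A.2.** *We always have $h\le H\le h+2\Delta$. Along any sequence of triples $(n,\Sigma,\lambda)$ with $g\to\infty$, $n\ge g^2$ and $\Delta\le g^{1/4}$,*
$$h\to\infty,\qquad\limsup\,(g/h)e^{-\Delta/2}\le K.$$

**Proof.** *Step 1: identities.* Let $\kappa_m^2=D_{m-1}/D_m$, and let $a^{(m)}=C_m^{-1}e_1/\kappa_m$, padded with zeros. Then $a^{(n)}$ is the vector $a$ of (T2). Since $C_n\succeq I$,
$$\sum_{j\ge m}a_j^2\le(a-a^{(m)})^\top C_n(a-a^{(m)})=2-\frac{2\kappa_m}{\kappa_n}\le\log\frac{\kappa_n^2}{\kappa_m^2}.$$
Summing over $m=1,\dots,n$ gives $\sum_jja_j^2\le\Delta$.

Define
$$\chi=-\log|a|^2,\qquad d=za'/n,\qquad k=|a|^2-2\operatorname{Re}(d\bar a).$$
The last bound gives $n\langle|d|^2\rangle\le\Delta$. By (T2) and $C_n\succeq I$, we have $k\le1$. By (T2) and (T3), $n\langle\chi\rangle=g$ and $\mathcal E_\circ(\chi)=\Delta$.

Differentiating $g=-n\log(C_n^{-1})_{11}$ and $G=\log\det C_n$ yields
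$$h=n\,a^\top(C_n-I)a=n\langle1-|a|^2\rangle,$$
$$H=\operatorname{tr}(I-C_n^{-1})=n\langle1-k\rangle=h+2\sum_jja_j^2.$$
This proves the first assertion. With $\Theta(x)=e^{-x}-1+x\ge0$, we also have $n\langle\Theta(\chi)\rangle=g-h$. In particular $h\le g$.

*Step 2: truncation.* Let $\delta=g^{-1/4}\le1$ and $\psi=\{\chi-\log(1+\delta)\}_+$. Then $\mathcal E_\circ(\psi)\le\Delta$. Since $k\le(1+\delta)|a|^2+|d|^2/\delta$ and $k\le1$,
$$1-e^{-\psi}=\{1-(1+\delta)|a|^2\}_+\le1-k+|d|^2/\delta.$$
Consequently
$$n\langle1-e^{-\psi}\rangle\le h+3\Delta/\delta.\tag{A.6}$$

We claim that, pointwise,
$$0\le\Theta(\chi)-\Theta(\psi)\le2\delta(1-k)+32|d|^2.$$
The left inequality is clear. If $\chi<0$, then $|a|>1$, and $k\le1$ gives $|a|-1\le2|d|$. Hence $\Theta(\chi)\le2(|a|-1)^2\le8|d|^2$.

If $\chi\ge0$, put $b=1-|a|^2=\Theta'(\chi)$. By convexity, the difference is at most $b\min(\delta,\chi)\le b\min(\delta,2b)$. Also $b\le1-k+2|d|$, so either $b\le2(1-k)$ or $b\le4|d|$. The claim follows in both cases.

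Integrating the claim and using $H\le g+2\Delta$, we get
$$n\langle\Theta(\psi)\rangle\ge g-h-2\delta g-36\Delta.\tag{A.7}$$
Along any subsequence with $\psi\equiv0$, this gives $h\sim g$, and the lemma follows from $K>1$. Assume from now on that $\psi\not\equiv0$.

*Step 3: passage to the line.* Where $\psi>0$ we have $b>\delta/2$, so $1-k>\delta/4$ or $|d|>\delta/8$. By Markov's inequality, this set has normalized measure at most
$$(4H/\delta+64\Delta/\delta^2)/n\to0.$$
Also $\langle\psi\rangle=\langle\Theta(\psi)\rangle+\langle1-e^{-\psi}\rangle\le(g+3\Delta/\delta)/n\to0$.

The symmetric decreasing rearrangement $\varphi$ of $\psi$, extended by zero, therefore eventually lies in $\mathcal F$ and is supported in $[-\pi/2,\pi/2]$. By (A.1), $\mathcal E(\varphi)\le\Delta+o(1)$. Since $J(\varphi)-1=\langle\Theta(\psi)\rangle/\langle1-e^{-\psi}\rangle$, inequalities (A.6) and (A.7) give
$$J(\varphi)(h+3\Delta/\delta)\ge(1-2\delta)g-36\Delta.$$
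By Lemma 2.2, $J(\varphi)=O(g^{1/8})$, while $\Delta/\delta\le g^{1/2}$. Hence $J(\varphi)h\ge\{1-o(1)\}g$. It follows that $h\to\infty$ and
$$(g/h)e^{-\Delta/2}\le\{1+o(1)\}J(\varphi)e^{-\mathcal E(\varphi)/2}\le K+o(1).\qquad\blacksquare$$

*Upper bound.* Take any sequence $(c,n,\Sigma)$ with $c\to\infty$ and $n/c^4\to\infty$. Recall that $\alpha(c)\sim\sqrt{2/\pi}\,e^{-c^2/2}/c$. Define $\lambda_1<\lambda_0$ by $nq(\lambda_1)=c^2-1$, and let the subscript 1 denote values at $\lambda_1$. Then $g_1=c^2-1+o(1)$. Chernoff's bound and (A.4) give
$$\mathbb P(Q_n>c)\le\det(I+\lambda_1M)^{-1/2}=c\,e^{-(g_1+\Delta_1)/2}.$$
If $\Delta_1>g_1^{1/4}$, this is $o(\alpha(c))$. We may therefore assume that Lemma A.2 applies at $\lambda_1$.

Put $r=n\lambda q'=(1-q)h$, so that $r_1\sim h_1\to\infty$. The eigenvalue formula for $q$ shows that $r(\lambda e^v)\ge e^{-v}r(\lambda)$ for $v\ge0$. Integrating between $\lambda_1$ and $\lambda_0$ gives $1\ge r_1(1-\lambda_1/\lambda_0)$, and hence $r(\lambda_0)\ge r_1-1$. Therefore
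$$nq(\lambda_0e^v)-c^2\ge(r_1-1)(1-e^{-v}).$$

Next, $\Delta$ is nondecreasing in $\lambda$ because $H\ge h$. So is $H=\sum_i\lambda\nu_i/(1+\lambda\nu_i)$. Since $g(\lambda_0)\ge c^2$,
$$G(\lambda_0e^v)\ge c^2+\Delta_1+h_1v.$$
Inserting both bounds into (A.5) gives
$$\mathbb P(Q_n>c)\le\frac{c\,e^{-(c^2+\Delta_1)/2}}{\pi\sqrt{r_1-1}}\int_0^\infty\frac{e^{-h_1v/2}}{\sqrt{1-e^{-v}}}\,dv\sim\alpha(c)\,\frac{g_1}{h_1}\,e^{-\Delta_1/2},$$
because the integral is asymptotic to $\sqrt{2\pi/h_1}$. Lemma A.2 now yields $\limsup s_n(c)/\alpha(c)\le K$.

*Lower bound.* Fix $\varphi\in\mathcal F$, and put
$$f=e^\varphi-1,\qquad\varphi_\lambda=\log(1+\lambda f),\qquad\theta=2\pi c^2\Big/\int\varphi.$$
Let $\Sigma$ have symbol $f(n\omega/\theta)$, which is eventually supported in $[-\pi/2,\pi/2]$. Then $\Sigma$ is positive definite, and $C_n$ has symbol $e^\chi$ with $\chi(\omega)=\varphi_\lambda(n\omega/\theta)$. Write
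$$\bar g=n\chi_0=c^2\int\varphi_\lambda\Big/\int\varphi.$$
The estimates below are uniform in $\lambda\in[1,2]$. Since $\varphi_\lambda$ is a $\lambda$-Lipschitz function of $\varphi$, (T3) and (A.1) give
$$\bar g\le g\le G\le\bar g+\lambda^2\mathcal E(\varphi).\tag{A.8}$$

We need a sharper upper bound on $g$. Let $b(z)=\exp(-\sum_{k\ge1}\chi_kz^k)$, so that $|b|^2=e^{\chi_0-\chi}\le e^{\chi_0}$. Let $p$ be its Taylor polynomial of degree $n-1$. As $p/b$ is analytic in the disc and equals one at the origin, (T1) gives
$$e^{g/n}\le\langle|p|^2e^\chi\rangle=e^{\chi_0}+\langle|p-b|^2e^\chi\rangle.$$
Here $e^\chi$ is uniformly bounded, and
$$\langle|p-b|^2\rangle\le n^{-2}\langle|b'|^2\rangle\le n^{-2}e^{\chi_0}\langle(\chi')^2\rangle=e^{\chi_0}\,O\{1/(n\theta)\}.$$
Thus $g=\bar g+O(1/\theta)$. Since $g-nq=O(c^4/n)$, we conclude that $nq=\bar g+o(1)$.

Now substitute $\lambda=e^{v/c^2}$. The derivative of $\int\varphi_\lambda$ at $\lambda=1$ is $\int(1-e^{-\varphi})$. For each fixed $v>0$, therefore, $\bar g-c^2\to v/J$, where $J=J(\varphi)$. In particular $\lambda>\lambda_0$ eventually. By (A.5), (A.8) and Fatou's lemma,
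$$\liminf c\,e^{c^2/2}\,\mathbb P(Q_n>c)\ge\frac{e^{-\mathcal E(\varphi)/2}}\pi\int_0^\infty\frac{e^{-v/(2J)}}{\sqrt{v/J}}\,dv=\sqrt{2/\pi}\;Je^{-\mathcal E(\varphi)/2}.$$
Taking the supremum over $\varphi$ completes the proof. $\blacksquare$

#### A.2.5 Proof of Theorem 2.2

Part (ii) follows from Theorem 2.1(i) and (2.1), letting $c'\uparrow c$.

For (iii), Theorem 2.1(ii) shows that both $\liminf_ns_n(c)$ and $\limsup_ns_n(c)$ are asymptotic to $K\alpha(c)$. Apply (2.1) at $c\pm c^{-2}$, and note that $\alpha(c\pm c^{-2})\sim\alpha(c)$.

For (i), put $\theta=1+c^2$. Let $Y$ be a stationary Ornstein–Uhlenbeck process with covariance $e^{-\theta|s|}$, and let $\zeta$ be independent standard Gaussian white noise. For $\eta>0$, take
$$\epsilon_t=\sqrt{1-\beta^2}\,\zeta_t+\eta(1-\beta)Y(t/T).$$
An AR(1) plus independent white noise is a causal and invertible ARMA(1,1). Uniformly in $t$, we have $X_t=\xi_t+\eta Y(t/T)+o(1)$ in $L^2$. Here $\xi$ is a unit-variance AR(1) with coefficient $\beta$, independent of $Y$. With $W=\int_0^1Y^2$, Lemma 2.1 gives
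$$|\tau_T|\overset D\to\frac{|\xi_0+\eta Y(1)|}{\sqrt{1+\eta^2W}}.$$

The rejection probability thus tends to $P_\eta=2\mathbb E\{1-\Phi(v+w)\}$, where
$$v=c\sqrt{1+\eta^2}-\eta Y(1),\qquad w=c\sqrt{1+\eta^2W}-c\sqrt{1+\eta^2}.$$
Note that $2\mathbb E\{1-\Phi(v)\}=\alpha(c)$ exactly. Write $\phi=\Phi'$. As $\eta\to0$, with remainders in every $L^p$, $p<\infty$,
$$w=\tfrac c2\eta^2(W-1)-\tfrac c8\eta^4(W^2-1)+O(\eta^6),$$
$$\phi(v)=\phi(c)\big[1+c\eta Y(1)+\tfrac12\eta^2\{(c^2-1)Y(1)^2-c^2\}\big]+O(\eta^3).$$
Since $\mathbb EW=1$ and odd functionals of $Y$ have mean zero,
$$\begin{aligned}P_\eta-\alpha(c)&=\mathbb E\{-2\phi(v)w+v\phi(v)w^2\}+O(\eta^6)\\&=c\phi(c)\eta^4\Big\{\frac{1-c^2}2\operatorname{cov}(Y(1)^2,W)+\frac{1+c^2}4\operatorname{var}(W)\Big\}+O(\eta^5).\end{aligned}$$
The covariance is $2\int_0^1e^{-2\theta s}ds$ and the variance is $4\int_0^1(1-s)e^{-2\theta s}ds$. The term in braces therefore equals $\int_0^1(2-\theta s)e^{-2\theta s}ds$. This is positive, because integration by parts gives $\theta\int_0^1se^{-2\theta s}ds\le\frac12\int_0^1e^{-2\theta s}ds$. Hence $P_\eta>\alpha(c)$ for small $\eta$. $\blacksquare$

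### A.3 Proofs of Section 3

#### A.3.1 Proof of Proposition 3.1

Let $\mu$ be the spectral measure, normalized to mass one. Then
$$V_T=\iint\Big|T^{-1}\sum_{t=1}^Te^{it(\omega-\omega')}\Big|^2d\mu(\omega)\,d\mu(\omega').\tag{A.9}$$
For fixed $\mu$, this tends to the sum of the squared atoms. It therefore suffices to prove the first claim.

The normalized spectral measures of $\epsilon$ and $X$ bound each other up to constants depending only on $\mathcal R$. We may thus compute $V_T$ for $X$, which we scale to unit variance. Then $T^{-1}\sum X_t^2$ has mean one and variance $2V_T$, and Lemma 2.1 gives sufficiency.

Conversely, suppose that $V_T\ge2v>0$ along a subsequence. The autocorrelations $r_j$ of $X$ then satisfy $T^{-1}\sum_{j=0}^{T-1}r_j^2\ge v$. The variable $W=T^{-1}\sum_t(X_t-r_{T-t}X_T)^2$ is independent of $X_T$ and has mean at most $1-v$. For $c<1$, the triangle inequality shows that $Q_T\le c$ implies $(1-c)|X_T|\le c\sqrt W$. Hence
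$$\mathbb P(Q_T\le c)\le\sqrt{2/\pi}\,\frac{c\sqrt{1-v}}{1-c}.$$
For small $c$ this is strictly below $1-\alpha(c)$, so the limit cannot be $|N(0,1)|$. $\blacksquare$

#### A.3.2 Proof of Corollary 3.1

Take $\gamma_0=1$. By (A.2) and (A.3), both $\hat\gamma_0$ and $1/\hat\gamma_0$ are $O_{\mathbb P}(1)$. Replacing residuals by innovations changes the Fourier average in $F_T$ by $O_{\mathbb P}(T^{-1/2})$, uniformly in $\omega$. By Theorem 2.2(i)–(ii), $c^*$ exceeds the normal critical value.

Consider any sequence of roots and laws, and pass to a subsequence along which $V_T$ converges. If the limit is zero, Proposition 3.1 bounds the limiting rejection probability by $\alpha_0$. If it is positive, (A.9) provides frequencies $\omega_T$ with $\mathbb E|T^{-1}\sum\epsilon_te^{it\omega_T}|^2\ge V_T$. By (A.2), $F_T>T^{-1/4}$ with probability tending to one, and Theorem 2.2(ii) gives the same bound.

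For a fixed ARMA law, Gaussianity gives $\operatorname{var}(\tilde\gamma_j)\le2T^{-1}\sum_{k\in\mathbb Z}\gamma_k^2$. Since the autocovariances are summable,
$$\sup_\omega\Big|T^{-1}\sum_t\epsilon_te^{it\omega}\Big|^2\le T^{-1}\sum_{|j|<T}|\tilde\gamma_{|j|}|=O_{\mathbb P}(T^{-1/2}).$$
The normal value is therefore used with probability tending to one, and the rejection probability tends to $\alpha_0$. $\blacksquare$

#### A.3.3 Proof of Proposition 3.2

Fix an integer $k\ge2$. Let $U_t$ be the stationary chain on $\{0,\dots,kT-1\}$ that stays in place with probability $T^{-2}$ and otherwise increases by one modulo $kT$. Put $\sigma_t=e^{kU_t/T}$.

With probability at least $1-1/k-1/T$, we have $U_t=U_1+t-1$ for all $t\le T$. Condition on such a path. By scale invariance we may take $\epsilon_t=e^{k(t-T)/T}\zeta_t$. Lemma A.1 applies, since $\operatorname{var}(z_T)\ge e^{-2k}$. It gives $|A_T|/\sqrt{B_T}\overset D\to|N(0,1)|$.

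The quadratic form approximating $\hat\Gamma$ has variance $O(1/T)$, and its mean tends to $(1-e^{-2k})/(2k)$. Hence
$$\liminf_T\mathbb P(|\tau_T|>c)\ge(1-1/k)\,\alpha\big(c/\sqrt{2k}\big).$$
The right side tends to one as $k\to\infty$. $\blacksquare$

## References

Anderson, T. W. (1959). On asymptotic distributions of estimates of parameters of stochastic difference equations. *Annals of Mathematical Statistics* 30, 676–687.

Andrews, D. W. K. and X. Cheng (2012). Estimation and inference with weak, semi-strong, and strong identification. *Econometrica* 80, 2153–2211.

Baernstein, A. and B. A. Taylor (1976). Spherical rearrangements, subharmonic functions, and \*-functions in n-space. *Duke Mathematical Journal* 43, 245–268.

Bakirov, N. K. and G. J. Székely (2006). Student's t-test for Gaussian scale mixtures. *Journal of Mathematical Sciences* 139, 6497–6505.

Blumensaat, K. S. (2026). Asymptotics of an explosive autoregression under dependence. arXiv:2606.09531.

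Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *Proceedings of IEEE MILCOM*, 571–575.

Dehay, D. (2015). Limiting distributions for explosive PAR(1) time series with strongly mixing innovation. arXiv:1501.02151.

Fisher, R. A. (1929). Tests of significance in harmonic analysis. *Proceedings of the Royal Society A* 125, 54–59.

González, R. A. and C. R. Rojas (2019). Finite sample deviation and variance bounds for first order autoregressive processes. arXiv:1910.08390.

Magdalinos, T. and K. Petrova (2024). OLS limit theory for drifting sequences of parameters on the explosive side of unity. Federal Reserve Bank of New York Staff Report 1113.

Nash, J. (1958). Continuity of solutions of parabolic and elliptic equations. *American Journal of Mathematics* 80, 931–954.

Pötscher, B. M. and D. Preinerstorfer (2018). Controlling the size of autocorrelation robust tests. *Journal of Econometrics* 207, 406–431.

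Pötscher, B. M. and D. Preinerstorfer (2019). Further results on size and power of heteroskedasticity and autocorrelation robust tests, with an application to trend testing. arXiv:1708.08688.

Preinerstorfer, D. and B. M. Pötscher (2016). On size and power of heteroskedasticity and autocorrelation robust tests. *Econometric Theory* 32, 261–358.

Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory*. American Mathematical Society.

White, J. S. (1958). The limiting distribution of the serial correlation coefficient in the explosive case. *Annals of Mathematical Statistics* 29, 1188–1197.
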